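# Convexity, computation and the optimality of CDF bands for linear quantile families

Claude

*Autonomous unpublished manuscript*

## Abstract

When a quantile function is linear in its parameters, inverting a CDF confidence band gives a convex confidence set. We determine what this convenience costs. For families of piecewise linear quantile functions with $d$ pieces, the band gives total variation radius $O(d/\sqrt n)$, whereas $O(\sqrt{d/n})$ is attainable. We prove that, at a fixed confidence level, for large $d$ and in the worst case over such families, the best radius of a confidence set made of $K$ convex pieces has order
$$\min\Big\{1,\ \frac{d}{\sqrt{n\min(d,\log 2K)}}\Big\}.$$
A single band is therefore minimax among all convex confidence sets. An explicit union of distribution-free bands attains the bound for every $K$, with finite-sample coverage.

The same law governs running time when the family is part of the input. Under the randomized Gap Exponential Time Hypothesis, the best accuracy for fitting the parameters in time $2^{O(m)}$ times a polynomial has order $\min\{1,d/\sqrt{nm}\}$, for $\log(nd)\lesssim m\le d$. If $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and $n\ge d^2$ is polynomial in $d$, no polynomial-time fit or confidence interval for one coordinate improves on the band's guarantee by a power of $d$. For polynomial quantile functions of degree $d$ with fixed support and slopes in $[1/3,3]$, a subfamily of the metalog, a small constant radius is attainable from $O(d\log d)$ observations. Convex sets need $d^{2-o(1)}$ observations, and the band needs $O(d^2)$.

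## 1 Introduction

A flexible way to specify a univariate model is to write its quantile function as a linear combination of known functions. The quantile-parameterized distributions of Keelin and Powley (2011), the metalog distributions (Keelin, 2016) and quantile mixtures (Karvanen, 2006) all have this form. Terms can be added until the model is rich enough, so the behaviour of inference as the number of terms grows is a basic question. The density and the CDF are usually available only implicitly, and the log-likelihood need not be concave.

Chattopadhyay, Sarkar and Kuchibhotla (2025) proposed a way around the likelihood. They take a distribution-free band $(\ell_i,u_i)$ for the uniform order statistics and keep every parameter with $Q_\theta(\ell_i)\le X_{(i)}\le Q_\theta(u_i)$ for all $i$. Coverage holds at every sample size, but they leave the size of the resulting sets largely open. In a linear family their constraints are linear in $\theta$. Over a polyhedral parameter space, fitting the model and computing an interval for a coordinate are then linear programs.

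The band appears to waste data, however. If two densities in the model can cross about $d$ times, it guarantees total variation accuracy of order $d/\sqrt n$. Comparing probabilities of unions of $d$ intervals gives $\sqrt{d/n}$ (Yatracos, 1985; Devroye and Lugosi, 2001; see also Davies and Kovac, 2004), but those constraints are not convex in $\theta$. Fast algorithms attain the better rate for density estimation (Chan et al., 2014; Acharya et al., 2017; see Compton and Li, 2026, for Hellinger loss). Their output need not belong to the model, so it provides no parameter values. One might hope for a method with the accuracy of minimum distance estimation and the tractability of the band.

We show that, in the worst case, this hope fails, and we find the whole tradeoff between the two. For piecewise linear quantile functions with $d$ pieces, the optimal worst-case accuracies are as follows, up to constants and truncation at one.

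| Restriction on the procedure | Optimal accuracy | Assumption for the lower bound |
|---|---|---|
| Convex confidence set | $d/\sqrt n$ | none |
| Union of $2^m$ convex sets, $1\le m\le d$ | $d/\sqrt{nm}$ | none |
| Fit in time $2^{O(m)}\cdot\mathrm{poly}$, $\log(nd)\lesssim m\le d$ | $d/\sqrt{nm}$ | Gap-ETH |
| None | $\sqrt{d/n}$ | none |

One construction, a union of bands, attains every row. Up to arbitrarily small powers of $d$, the barrier for polynomial time already follows from $\mathrm{NP}\not\subseteq\mathrm{BPP}$. It applies even to a procedure that reports only an interval for one coordinate. The quadratic gap in sample size also occurs for polynomial quantile functions, so it is not caused by kinks.

Gaps between statistical and computational accuracy are familiar in high dimensions. For sparse principal components they rest on the planted clique conjecture (Berthet and Rigollet, 2013), and Ding et al. (2024) give a tradeoff of the same shape as ours, supported by low-degree evidence. Chandrasekaran and Jordan (2013) study the statistical cost of convex relaxation. Deriving hardness of fitting from NP-hardness goes back to Pitt and Valiant (1988). Worst-case assumptions yield statistical gaps in sparse regression (Zhang et al., 2014) and in specially built classification problems (Blanc et al., 2025). We know of no earlier result of this kind for quantile models, and no earlier minimax property of band inversion among convex sets.

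**Organization.** Section 2 constructs the union of bands and bounds its diameter. Section 3.1 gives the matching lower bounds for linear splines, and Section 3.2 treats polynomial and metalog families. Section 4 discusses what remains open. All proofs are in the Appendix.

## 2 Inference framework

Let $P_\theta$ be the law of $Q_\theta(U)$, where $U$ is uniform on $(0,1)$ and $Q_\theta$ is non-decreasing for each $\theta\in\Theta$. We observe an i.i.d. sample from $P_{\theta_0}$, with order statistics $X_{(1)}\le\dots\le X_{(n)}$. The family is *linear* if $\Theta\subseteq\mathbb R^p$ is convex and
$$Q_\theta=b_0+\theta_1b_1+\dots+\theta_pb_p$$
for known functions $b_j$. Write
$$\mathrm{TV}(P,P')=\sup_A|P(A)-P'(A)|,\qquad B(\theta_0,r)=\{\theta\in\Theta:\mathrm{TV}(P_\theta,P_{\theta_0})\le r\}.$$
A possibly randomized confidence set $\widehat{\mathrm{CI}}$ has *radius $r$ at level $1-\alpha$* if
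$$\mathbb P_{\theta_0}\big(\theta_0\in\widehat{\mathrm{CI}}\subseteq B(\theta_0,r)\big)\ge1-\alpha\qquad\text{for all }\theta_0\in\Theta .$$

The family has *order $k$* if the total variation distance between any two members is attained on a union of at most $k$ intervals. Single points count as intervals. This holds, for example, if any two densities cross at most $2k-1$ times. The letters $c$ and $C$ denote positive constants, which are absolute unless stated otherwise.

**Construction of the confidence set.** A single band must be wide enough to contain the whole fluctuation of the uniform order statistics. We instead list the likely shapes of that fluctuation and put a narrow band around each.

Start with the block $\{0,1,\dots,n\}$. A *split* replaces a block of $j\ge2$ consecutive integers by its first $\lceil j/2\rceil$ and its last $\lfloor j/2\rfloor$ elements. For an integer $m\ge1$, let $\mathcal S_m$ consist of the integer sequences $s=(s_0,\dots,s_n)$ such that

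- $s$ is constant on the blocks of a partition obtained by fewer than $m$ splits;
- $s_0=0$ and $\sum_{i=1}^n|s_i-s_{i-1}|<m$.

Choose a rational $\varepsilon$ with $9\le\varepsilon\sqrt{\alpha nm}\le10$, and put
$$\ell_i(s)=\frac i{n+1}+\varepsilon(s_i-2),\qquad u_i(s)=\frac i{n+1}+\varepsilon(s_i+2).$$
In the next display, read $Q_\theta(u)$ as $-\infty$ for $u\le0$ and as $+\infty$ for $u\ge1$. Define
$$\widehat{\mathrm{CI}}^{(m)}_{n,\alpha}=\bigcup_{s\in\mathcal S_m}\Big\{\theta\in\Theta:\ Q_\theta(\ell_i(s))\le X_{(i)}\le Q_\theta(u_i(s))\ \text{ for }1\le i\le n\Big\}.\tag{2.1}$$

**Coverage and size.** The bands in (2.1) depend on neither the model nor the data.

**Theorem 2.1.** *Let $n,m\ge1$ and $\alpha\in(0,1)$.*

1. *In every family, $\mathbb P_{\theta_0}(\theta_0\in\widehat{\mathrm{CI}}^{(m)}_{n,\alpha})\ge1-\alpha$ for all $\theta_0$.*
2. *The union has at most $32^{m-1}$ terms. In a linear family, each nonempty term is the intersection of $\Theta$ with at most $2n$ half-spaces.*
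3. *If the family has order $k\ge m$, then for every data set and all $\theta,\theta'\in\widehat{\mathrm{CI}}^{(m)}_{n,\alpha}$,*
$$\mathrm{TV}(P_\theta,P_{\theta'})\le\frac{130\,k}{\sqrt{\alpha nm}}.$$

*Proof.* See Appendix A.1.

**Remark 2.1.** For $m=1$, (2.1) is the set of Chattopadhyay et al. with a band of constant width. Their DKW band has better constants. Any two CDFs that it retains differ by at most $\sqrt{2\log(2/\alpha)/n}+1/n$, so its total variation diameter is at most $2k$ times this quantity. The statistical guarantees for "the single band" below apply to it as well.

**Remark 2.2.** The factor $m^{-1/2}$ is the error of quantizing a Brownian path in the supremum norm with $m$ bits (Dereich and Scheutzow, 2006). Our list is a finite-sample version of such a quantizer, built by adaptive bisection in the manner of Birman and Solomyak (1967).

## 3 Application

We now show that Theorem 2.1 cannot be improved for linear splines, and that its sample size requirement at $m=1$ is essentially sharp for polynomials.

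### 3.1 Linear spline families

A *spline family with $d$ pieces* is a linear family in which all $b_j$ are continuous on $[0,1]$ and affine on the cells of a common partition into $d$ intervals. Its parameter space consists of all $\theta$ for which $Q_\theta$ is non-decreasing. No other constraint is imposed.

Such a family has order $2d+2$. Indeed, the values of two members at the knots give at most $2d+2$ points and $2d+1$ open intervals between them, and the difference of the two laws has one sign on each of these sets.

Let $R_\alpha(n,d,K)$ be the supremum, over spline families with $d$ pieces, of the infimal radius of a confidence set that is always a union of at most $K$ convex sets. The procedure may depend on the family and may use unlimited computation. The value $K=\infty$ means that there is no restriction on the set.

**Theorem 3.1.** *Let $n\ge1$, $d\ge320$, $1\le K\le\infty$ and $0<\alpha\le1/2$. Put*
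$$r_*=\min\Big\{1,\ \frac d{\sqrt{n\min(d,\log2K)}}\Big\}.$$
*Then $c\,r_*\le R_\alpha(n,d,K)\le C\alpha^{-1/2}r_*$, and the upper bound is attained by (2.1).*

*Proof.* See Appendix A.3.

The reason for the lower bound is easiest to see when $K=1$. Take a quantile function $Q$ with about $d$ bumps of width $\mu$. Let $T$ be a slowly varying increasing map of $[0,1]$ that moves probability levels by $\mu$. The likelihood ratio between the laws of $Q\circ T$ and $Q$ is $1/T'$, however rough $Q$ is. The data cannot separate them when $\mu$ is a small multiple of $n^{-1/2}$.

A convex confidence set that contains both must also contain $(Q+Q\circ T)/2$. In this average each bump has become two bumps of half the height. Each such change moves probability of order $\mu$, and the total is of order $d/\sqrt n$.

**Running time.** An efficient algorithm need not produce a convex set, so Theorem 3.1 does not by itself limit computation. We consider randomized algorithms whose input is a family, described by rational numbers, together with $n$ in unary. Let $N$ be the length of this input. The algorithm reads the binary digits of each observation in order, one digit per step.

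Call $\theta_0$ *well-conditioned* if $P_{\theta_0}$ lives on $[0,1]$ and has a density between $1/3$ and $3$ there. We consider two tasks. Each must succeed with probability at least $0.9$ at every well-conditioned $\theta_0$.

- *Fitting with accuracy $r$:* output a point $\widehat\theta\in B(\theta_0,r)$.
- *Interval estimation with accuracy $r$:* output an interval that contains the first coordinate of $\theta_0$ and lies in the closed convex hull of $\{\theta_1:\theta\in B(\theta_0,r)\}$.

A 3-CNF formula is *$\gamma$-unsatisfiable* if every assignment violates at least a fraction $\gamma$ of its clauses. By the PCP theorem (Arora et al., 1998), there is an absolute $\gamma>0$ for which distinguishing satisfiable from $\gamma$-unsatisfiable formulas is NP-hard.

The randomized *Gap Exponential Time Hypothesis*, or Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017), is a stronger, unproved statement. It asserts that for some $\gamma,\delta\in(0,1)$, no randomized algorithm makes this distinction for formulas with $q$ clauses in time $O(2^{\delta q})$ with error probability at most $1/3$.

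**Theorem 3.2.** *Consider algorithms that must work for all spline families with $d$ pieces.*

1. *For $1\le m\le d$, both tasks can be solved with accuracy $Cd/\sqrt{nm}$ in time $32^m\,\mathrm{poly}(N)$.*

2. *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Fix rationals $\beta,\eta>0$ and let $n=\lceil d^\beta\rceil$. No polynomial-time algorithm solves either task with accuracy $c\min\{1,d^{1-\eta}/\sqrt n\}$ for all large $d$.*

3. *Assume Gap-ETH. For each $A\ge1$ there is $c_A>0$ with the following property. Let $d_m,n_m$ be positive integers, computable in time polynomial in $m$, with $m\le d_m$ and $d_mn_m\le2^{Am}$. No algorithm that runs in time $(2^mN)^A$ when $(d,n)=(d_m,n_m)$ fits with accuracy*
$$c_A\min\Big\{1,\frac{d_m}{\sqrt{n_m\,m}}\Big\}$$
*for all large $m$. If $d_m/m\to\infty$, the same holds for interval estimation with accuracy $c_A\min\{1,d_m/(m\sqrt{n_m})\}$.*

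*Proof.* See Appendix A.4.

Take $d_m=2^m$ and $n_m=d_m^{\,\beta}$ for an integer $\beta\ge2$. Under Gap-ETH, the best accuracy of a polynomial-time fit then has order exactly $d/\sqrt{n\log d}$. The single band is within a factor $\sqrt{\log d}$ of this, and within a factor $\log d$ of the best polynomial-time interval.

The loss can also be stated directly in terms of interval length.

**Corollary 3.1.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, fix $0<\eta<1/2$, and let $n=d^2$. Consider any polynomial-time interval for $\theta_1$ with coverage at least $0.9$ at the well-conditioned points of all spline families. For infinitely many $d$ there are a family with $d$ pieces and a well-conditioned point at which*

- *this interval has length at least $1$ with probability at least $1/2$;*
- *the interval of Theorem 3.2(1) with $m=d$ has length at most $Cd^{-1/2+\eta}$ with probability at least $0.9$.*

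**Remark 3.1.** Linearity in the density behaves quite differently. For a histogram with $d$ fixed cells and linear constraints on the cell probabilities, the $\ell_1$ projection of the empirical frequencies is one linear program. Its expected error is $O(\sqrt{d/n})$. The gap above comes from imposing the linear structure on the quantile function.

### 3.2 Polynomial and metalog families

For $d\ge2$, let $\mathcal P_d$ be the set of polynomials $Q$ of degree at most $d$ with
$$Q(0)=0,\qquad Q(1)=1,\qquad 1/3\le Q'\le3\ \text{ on }[0,1].$$
This is a linear family, parametrized by the coefficients, and all its members are smooth and well-conditioned. It is contained in the metalog family with $2d+2$ terms. A *polyhedral subfamily* is a linear family with rational polynomial basis functions and a rational polytope $\Theta$, all of whose members belong to $\mathcal P_d$.

**Theorem 3.3.** *Fix $0<\alpha\le1/2$ and a rational $\eta\in(0,1)$.*

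1. *Some confidence set for $\mathcal P_d$ has radius $C\alpha^{-1}\sqrt{d\log(dn)/n}$.*
2. *The single band has radius $Cd/\sqrt{\alpha n}$ on $\mathcal P_d$. On polyhedral subfamilies it solves both tasks with accuracy $Cd/\sqrt n$ in polynomial time.*
3. *If $d$ is large enough and $n\le d^{2-\eta}$, every confidence set for $\mathcal P_d$ that is a union of at most $\exp(d^{\eta/9})$ convex sets has radius at least $1/400$.*
4. *If $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no polynomial-time algorithm solves either task with accuracy $c$ from $n=\lfloor d^{2-\eta}\rfloor$ observations, for all large $d$ and all polyhedral subfamilies.*

*Proof.* See Appendix A.5.

Part 3 concerns one fixed model for each $d$ and needs no complexity assumption. It passes to the full metalog family, since intersecting a confidence set with $\mathcal P_d$ preserves the convexity of its pieces.

## 4 Conclusion

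Inverting a CDF band can require about $d^2$ observations where about $d$ would suffice. For linear spline families, this is exactly the worst-case cost of a convex confidence set. Under Gap-ETH it is also, up to logarithms, the cost of polynomial running time. A union of bands trades convex pieces for accuracy at the optimal rate.

Three limitations remain. For interval estimation, the bounds in Theorem 3.2 differ by a factor $\sqrt m$, although they match for fitting. The computational lower bounds treat the family as part of the input, so a particular family may admit a better algorithm. Finally, the shape parameters of the Tukey and generalized Lambda distributions enter nonlinearly, and our optimality results do not cover them.

## A Appendix

### A.1 The union of bands

Let $U_{(1)}\le\dots\le U_{(n)}$ be uniform order statistics. Put $D_0=0$ and $D_i=U_{(i)}-i/(n+1)$.

**Lemma A.1.** *If $\varepsilon\ge9/\sqrt{\alpha nm}$, then with probability at least $1-\alpha$ some $s\in\mathcal S_m$ satisfies $\max_i|D_i-\varepsilon s_i|\le3\varepsilon/2$.*

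*Proof.* The sequence $(1-U_{(i)})/(n+1-i)$ is a martingale, and hence so is $Y_i=D_i/\{1-i/(n+1)\}$. For $1\le h\le(n+1)/2$,
$$\mathbb EY_h^2=\frac h{(n+1-h)(n+2)}\le\min\Big\{\frac{2h}{n^2},\frac1n\Big\}.$$
A $\mathrm{Beta}(a,b)$ law with $a,b\ge1$ has excess kurtosis at most $6(a-b)^2/\{ab(a+b+3)\}\le6$. Thus $\mathbb EY_h^4\le9(\mathbb EY_h^2)^2$, and Doob's inequality gives
$$\mathbb P\Big(\max_{i\le h}|D_i|>\varepsilon\Big)\le\frac9{\varepsilon^4}\min\Big\{\frac{2h}{n^2},\frac1n\Big\}^2.\tag{A.1}$$

Call a block $\{a,\dots,b\}$ *rough* if $\max_{a\le i\le b}|D_i-D_a|>\varepsilon$. Starting from $\{0,\dots,n\}$, split rough blocks until none is left. Let $J$ be the number of splits, and set $W=6/(n\varepsilon^2)$.

At depth $j$ there are at most $2^j$ possible blocks, and each has $b-a\le n/2^j$. The uniform spacings are exchangeable. For $j\ge1$, (A.1) therefore shows that each such block is rough with probability at most $(W/2^j)^2$. The same bound holds for $j=0$, by applying (A.1) from both ends of the sample. Hence
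$$\mathbb EJ\le\sum_{j\ge0}\min(2^j,W^22^{-j})\le4W.$$

On each final block $\{a,\dots,b\}$, let $s_i$ be an integer nearest to $D_a/\varepsilon$, the same throughout the block. Then $s_0=0$ and $|D_i-\varepsilon s_i|\le3\varepsilon/2$. At each of the $J$ boundaries between blocks,
$$|s_{b+1}-s_b|\le2+\frac{|D_{b+1}-D_b|}{\varepsilon}\le3+\frac{(D_{b+1}-D_b)^2}{\varepsilon^2}.$$
So both $J$ and $\sum_i|s_i-s_{i-1}|$ are at most
$$Z=3J+\varepsilon^{-2}\sum_{i=1}^n(D_i-D_{i-1})^2.$$
Each spacing has variance at most $n^{-2}$. Therefore $\mathbb EZ\le73/(n\varepsilon^2)<\alpha m$. By Markov's inequality, $Z<m$ with probability at least $1-\alpha$, and in that case $s\in\mathcal S_m$. ∎

**Proof of Theorem 2.1.** Write $X_{(i)}=Q_{\theta_0}(U_{(i)})$. On the event of Lemma A.1,
$$\ell_i(s)+\varepsilon/2\le U_{(i)}\le u_i(s)-\varepsilon/2\qquad\text{for all }i.\tag{A.2}$$
Monotonicity of $Q_{\theta_0}$ gives part 1.

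There are at most $4^{m-1}$ binary trees with fewer than $m$ internal nodes. Given the tree, $s$ is determined by at most $m-1$ integer jumps whose absolute values sum to at most $m-1$. There are at most $2^{m-1}\binom{2m-2}{m-1}\le8^{m-1}$ choices. This proves the count in part 2, and the statement about half-spaces is immediate.

For part 3, the bound exceeds one if $m>n$. So assume $m\le n$, which gives $\varepsilon\ge9/n$. Let $\theta$ satisfy the constraints indexed by $s$. Put $s_{n+1}=0$, and define $\ell_0(s)$ and $u_{n+1}(s)$ by the same formulas as before.

Let $H$ be an open or closed left half-line, possibly $\emptyset$ or $\mathbb R$, that contains exactly $i$ observations. The constraints give
$$\ell_i(s)\le P_\theta(H)\le u_{i+1}(s).\tag{A.3}$$
Let $\sigma(H)$ be the point of $[s_i,\max(s_i,s_{i+1})]$ nearest to $\{P_\theta(H)-i/(n+1)\}/\varepsilon$. Then
$$\Big|P_\theta(H)-\frac i{n+1}-\varepsilon\sigma(H)\Big|\le2\varepsilon+\frac1n.$$
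As $H$ grows, $\sigma(H)$ moves forward along the polygonal path through $s_0,s_1,\dots,s_{n+1}$. This path has length at most $2m$.

A union $E$ of at most $k$ intervals is described by at most $2k$ nested half-lines. Consequently
$$\Big|P_\theta(E)-\frac{\#\{i:X_i\in E\}}{n+1}\Big|\le2m\varepsilon+2k\Big(2\varepsilon+\frac1n\Big).$$
The same holds for $\theta'$, whichever band it satisfies. Choosing $E$ to attain the total variation distance gives
$$\mathrm{TV}(P_\theta,P_{\theta'})\le4m\varepsilon+8k\varepsilon+4k/n\le13k\varepsilon.\qquad∎$$

### A.2 A cube of quantile functions

All the lower bounds use one construction. Fix continuous piecewise polynomial functions $g,w$ on $\mathbb R$ that vanish outside $(0,1)$ and satisfy

- $0\le g\le1$, $g=1$ on $[1/4,3/4]$, and $|g'|\le8$;
- $|w'|\le1/2$, and $w'=-1/2$ on some interval of length $1/4$.

Let $M\ge1$ and $L\ge4$ be integers, and let $0<\mu\le1/(4LM)$. Divide $[0,1]$ into the cells $[(i-1)/M,i/M]$. Call the middle half of a cell its *plateau*; the $i$th plateau starts at $a_i=(i-3/4)/M$. Define
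$$g_i(u)=g(Mu-i+1),\qquad w_i(u)=\mu\sum_{l=0}^{L-1}w\Big(\frac{u-a_i}\mu-2l-1\Big).$$
The functions $w_i$ and $w_i(\cdot+\mu)$ live on alternating intervals of length $\mu$ inside the $i$th plateau. For $z\in\mathbb R^M$, set
$$Q_z(u)=u+\sum_{i=1}^M\Big\{\mu z_ig_i(u)+(1-z_i)w_i(u)+z_iw_i(u+\mu)\Big\}.\tag{A.4}$$
This is affine in $z$ and fixes the endpoints of every cell. A *vertex* is a point of $\{0,1\}^M$. Write
$$\langle x\rangle=\min(|x|,|1-x|),\qquad\Delta(z)=\frac1M\sum_{i=1}^M\langle z_i\rangle,\qquad\rho=LM\mu.$$

**Lemma A.2.**

1. *If $z\in[0,1]^M$, then $1/2\le Q_z'\le3/2$. If $Q_z$ is non-decreasing, then $z\in[-1,2]^M$.*
2. *For every vertex $v$ and every event $E$, which may involve independent randomization,*
$$P_0^n(E)\ge\exp(-64n\mu^2M^2)\,P_v^n(E)^2.$$
3. *For vertices $v,v'$, we have $\mathrm{TV}(P_v,P_{v'})\ge\mu\|v-v'\|_1/2$.*
4. *If $Q_z$ is non-decreasing, then $\mathrm{TV}(P_z,P_v)\ge\rho\Delta(z)/12$ for every vertex $v$.*

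*Proof.* (1) We have $|\mu g_i'|\le8\mu M\le1/2$. At almost every point of the $i$th cell, at most one of the three terms in braces in (A.4) has a nonzero derivative. Hence
$$|Q_z'-1|\le\tfrac12\max(|z_i|,|1-z_i|)\qquad\text{on that cell}.\tag{A.5}$$
Let $S_i$ be a union of $L$ intervals, of total length $L\mu/4$, on which $w_i'=-1/2$. Then $Q_z'=1-(1-z_i)/2$ on $S_i$, and $Q_z'=1-z_i/2$ on $S_i-\mu$. Both claims follow.

(2) Let $T_v(u)=u+\mu\sum_iv_ig_i(u)$. This is an increasing bijection of each cell, with $T_v'\ge1/2$. We claim that
$$Q_v=Q_0\circ T_v.$$
On a cell with $v_i=0$ this is clear. If $v_i=1$, we need $w_i(T_v(u))=w_i(u+\mu)$. On the plateau, $T_v(u)=u+\mu$. To the left of the plateau, both arguments are smaller than $a_i+\mu$, so both sides vanish. To its right, both arguments lie beyond the plateau, and again both sides vanish.

Thus $dP_v/dP_0$ equals $1/T_v'(u)$ at the point $Q_v(u)$. Since $\int_0^1T_v'=1$, and $T_v'=1$ on the plateaus,
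$$\int\Big(\frac{dP_v}{dP_0}\Big)^2dP_0=\int_0^1\frac{du}{T_v'(u)}=1+\int_0^1\frac{(T_v'-1)^2}{T_v'}\,du\le1+64\mu^2M^2.$$
Take $n$-fold products and apply the Cauchy–Schwarz inequality.

For the last two parts we use $2\,\mathrm{TV}(P,P')\ge\sum_i|P(E_i)-P'(E_i)|$, valid for disjoint sets $E_i$.

(3) Let $E_i$ be the image under $Q_0$ of the interval $((i-1)/M,\ a_i+\mu)$. The identity $Q_v=Q_0\circ T_v$ gives $P_v(E_i)=1/(4M)+\mu(1-v_i)$, and the claim follows.

(4) Fix $i$ and put $y=\langle z_i\rangle$. It suffices to find a set $E_i$ in the interior of the $i$th cell with $|P_z(E_i)-P_v(E_i)|\ge L\mu y/6$.

Suppose first that $z_i\in[0,1]$, and take $E_i=Q_0(S_i)$. It has length $L\mu/8$. Also $P_v(E_i)=L\mu/4$, because $T_v^{-1}(S_i)$ is $S_i$ or $S_i-\mu$. By (A.5), $P_z$ has density at most $2/(1+y)$ inside the cell. Since $y\le1/2$,
$$P_v(E_i)-P_z(E_i)\ge\frac{L\mu}4\cdot\frac y{1+y}\ge\frac{L\mu y}6.$$

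Now suppose that $z_i\notin[0,1]$. On one of the sets $S_i$ and $S_i-\mu$, the slope of $Q_z$ is $(1-y)/2$. Let $E_i$ be the image of that set under $Q_z$. It lies in the plateau translated by $\mu z_i$, hence inside the cell, and it has length $L\mu(1-y)/8$. We have $P_z(E_i)\ge L\mu/4$, while $P_v$ has density at most $2$. Therefore $P_z(E_i)-P_v(E_i)\ge L\mu y/4$. ∎

**The spline version.** Take
$$g(x)=\max\{0,\min(4x,1,4-4x)\},\qquad w(x)=\tfrac12\max\{0,\min(x,1-x)\}.$$
Given $n,d,M$ with $d\ge20M$ and a rational $t>0$, put
$$L=\Big\lfloor\frac d{5M}\Big\rfloor,\qquad\frac1\mu=\max\Big\{4LM,\ \big\lceil8M\sqrt{n/t}\,\big\rceil\Big\}.$$
Then (A.4) defines a spline family with at most $(4L+3)M\le d$ pieces, and its vertices are well-conditioned. Since $LM\ge d/10$, we obtain
$$P_0^n(E)\ge e^{-t}P_v^n(E)^2,\qquad\rho\ge\frac1{160}\min\Big\{1,\frac{d\sqrt t}{M\sqrt n}\Big\}.\tag{A.6}$$

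### A.3 Unions of convex sets

**Proof of Theorem 3.1.** For the upper bound, apply Theorem 2.1 with $k=2d+2$ and $m=\min\{d,\,1+\lfloor\log_{32}K\rfloor\}$.

For the lower bound, use the spline version with $t=M/32$; we choose $M$ below. Suppose that a confidence set has radius $r$. For a vertex $v$, let $E_v$ be the event $\{v\in\widehat{\mathrm{CI}}\subseteq B(v,r)\}$. By (A.6), $P_0^n(E_v)\ge e^{-M/32}/4$.

Summing over $v$, we find one outcome that belongs to $E_v$ for every $v$ in a set $V$ with
$$|V|\ge2^Me^{-M/32}/4.$$
Fix this outcome. By Hoeffding's inequality, a Hamming ball of radius $M/4$ has at most $2^Me^{-M/8}$ vertices. Any larger set contains two vertices at distance greater than $M/4$.

*A bound for every $K$.* Take $M=\lfloor d/20\rfloor\ge16$, so that $L=4$. Then $|V|>2^Me^{-M/8}$, and $V$ contains $v,v'$ at distance greater than $M/4$. Since $v'\in\widehat{\mathrm{CI}}\subseteq B(v,r)$, Lemma A.2(3) and (A.6) give
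$$r\ge\frac{\mu M}8=\frac\rho{32}\ge c\min\big\{1,\sqrt{d/n}\big\}.\tag{A.7}$$
This proves the theorem when $d<680\log2K$.

*A bound for $d\ge680\log2K$.* Take $M=\lceil32\log2K\rceil\le34\log2K$, so that $d\ge20M$. Since $4K\le e^{M/16}$, one convex piece contains at least $2^Me^{-3M/32}$ members of $V$. Two of them, $v$ and $v'$, are at distance greater than $M/4$. Their midpoint $z$ belongs to the same piece and has $\Delta(z)>1/8$. Lemma A.2(4) and (A.6) now give
$$r\ge\mathrm{TV}(P_z,P_v)\ge\frac\rho{96}\ge c\min\Big\{1,\frac d{\sqrt{n\log2K}}\Big\}.\qquad∎$$

### A.4 Running time

The next lemma encodes a formula as a linear subspace of the parameter space of (A.4).

**Lemma A.3.** *Let $\varphi$ have $q$ clauses of three literals each, and put $M=6q$. One can construct in polynomial time a linear map $\theta\mapsto z(\theta)\in\mathbb R^M$, with $\theta_1$ among its coordinates, such that:*

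1. *if $\varphi$ is satisfiable, then $z(\theta^*)$ is a vertex for some $\theta^*$ with $\theta^*_1=1$;*
2. *if $\varphi$ is $\gamma$-unsatisfiable, then $\Delta(z(\theta))\ge\gamma|\theta_1|/48$ whenever $|\theta_1|\le2$.*

*Proof.* The parameter $\theta$ consists of $\tau=\theta_1$, a number $x_l$ for each variable, and a number $y_j$ for each clause. Give the $l$th variable the value $x_l$ and its negation the value $\tau-x_l$. If the literals of clause $j$ have values $\lambda_1,\lambda_2,\lambda_3$, that clause contributes the six coordinates
$$\tau,\quad\lambda_1,\quad\lambda_2,\quad\lambda_3,\quad y_j,\quad y_j'=\lambda_1+\lambda_2+\lambda_3-\tau-y_j.$$

For a satisfying assignment and $\tau=1$, we have $\lambda_1+\lambda_2+\lambda_3-1\in\{0,1,2\}$. So $y_j$ can be chosen to make both $y_j$ and $y_j'$ Boolean. This proves part 1.

For part 2, if $\tau\le1/2$ then $\langle\tau\rangle=|\tau|$, and so $\Delta\ge|\tau|/6$. Suppose that $\tau>1/2$, so that $\langle\tau\rangle=|\tau-1|$. Declare variable $l$ true when $x_l>\tau/2$.

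At least $\gamma q$ clauses are violated. In such a clause, every literal has value $\lambda\le\tau/2\le(1+\langle\tau\rangle)/2$. This implies $\langle\lambda\rangle\ge\min(\lambda,1-\lambda)\ge\lambda-\langle\tau\rangle$. Also $-y\le\langle y\rangle$ for every real $y$. Hence
$$1-\langle\tau\rangle\le\tau=\sum_{h=1}^3\lambda_h-y_j-y_j'\le\sum_{h=1}^3\langle\lambda_h\rangle+\langle y_j\rangle+\langle y_j'\rangle+3\langle\tau\rangle.$$
The six coordinates of the clause therefore contribute at least $1/4$ to $M\Delta$. It follows that $\Delta\ge\gamma/24\ge\gamma|\tau|/48$. ∎

**Proof of Theorem 3.2.**

*Part 1.* We may assume $m\le n$, since otherwise the stated accuracy exceeds one and we can use $m=n$. Take $\alpha=0.1$, read each observation to within $1/n$, and form (2.1) from the rounded data.

At a well-conditioned point, $Q_{\theta_0}$ has slope at least $1/3$. The slack in (A.2) thus gives a margin $\varepsilon/6\ge1/n$ in each constraint, and coverage survives the rounding. The diameter bound holds for any data.

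Each term of (2.1) is a rational polyhedron. Linear programming finds a point in it, if there is one, and the range of $\theta_1$ over it. Report any point found, and the convex hull of these ranges.

*The reduction.* Given $\varphi$, take the spline version with $M=6q$ and with $d,n,t$ to be chosen. Let $\mathcal F_\varphi$ be the spline family $\theta\mapsto Q_{z(\theta)}$. It contains $P_0$, and it can be written down in time polynomial in $d$ and $n$. Suppose that an algorithm has accuracy
$$r\le\gamma\rho/1152.\tag{A.8}$$
We run it, within its time limit, on a sample from $P_0$.

Such a sample can be generated without knowing whether $\varphi$ is satisfiable. Evaluating $Q_0$ at the first $T+n+q$ digits of $n$ uniform variables gives the first $T$ digits of every observation correctly, except with probability $O(2^{-q})$. This error is negligible relative to $e^{-t}$ for each choice of $t$ below, and we omit it.

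*An interval algorithm* is run on $\mathcal F_\varphi$. We accept $\varphi$ if the interval contains $1$.

- If $\varphi$ is satisfiable, this event has probability at least $0.9$ under $\theta^*$. By (A.6), it has probability at least $0.81e^{-t}$ under $P_0$.
- If $\varphi$ is $\gamma$-unsatisfiable, Lemmas A.2(1), A.2(4) and A.3 give
$$|\theta_1|\le\frac{576}{\gamma\rho}\,\mathrm{TV}(P_{z(\theta)},P_0)\qquad\text{for all }\theta\in\Theta.\tag{A.9}$$
Thus $|\theta_1|\le1/2$ on $B(0,r)$, and we accept with probability at most $0.1$.

*A fitting algorithm* is run on the slice $\theta_1=1$ of $\mathcal F_\varphi$, which is again a spline family. We accept if it outputs a point of this slice with $\Delta(z(\widehat\theta))<\gamma/48$.

- If $\varphi$ is satisfiable, then under $\theta^*$, Lemma A.2(4) gives $\Delta(z(\widehat\theta))\le12r/\rho\le\gamma/96$ with probability at least $0.9$. So under $P_0$ we accept with probability at least $0.81e^{-t}$.
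- If $\varphi$ is $\gamma$-unsatisfiable, we never accept, by Lemma A.3.

*Part 2.* Take $\gamma$ from the PCP theorem and $t=1/10$. Let $d=M^a$, for a fixed integer $a\ge\max(2,1/\eta)$, and let $n=\lceil d^\beta\rceil$. For large $q$ we have $d\ge20M$. By (A.6),
$$\rho\ge c\min\{1,d^{1-\eta}/\sqrt n\}.$$
So the accuracy in part 2 implies (A.8), if its constant is small enough. Either test then runs in polynomial time. It accepts satisfiable formulas with probability above $0.7$, and $\gamma$-unsatisfiable ones with probability at most $0.1$. This would give $\mathrm{NP}\subseteq\mathrm{BPP}$.

*Part 3.* Take rational $\gamma,\delta$ from Gap-ETH. Given $q$, put $m=\lceil\kappa q\rceil$ and $(d,n)=(d_m,n_m)$. Here $\kappa>0$ is a small rational depending only on $A$ and $\delta$.

Suppose first that $d_m\ge120m/\kappa$ for all large $m$. Then $d\ge20M$. The input length is $2^{O(Am)}$, so one run of the reduction takes time $2^{O(A^2m)}$. Choose $\kappa$ so that this is $O(2^{\delta q/2})$.

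For intervals, take $t=1/10$. Since $M\le6m/\kappa$, (A.6) shows that the stated accuracy implies (A.8) when $c_A$ is small enough. A single run then contradicts Gap-ETH.

For fitting, take $t=\delta q/4$. Then
$$\rho\ge\frac1{160}\min\Big\{1,\frac{\sqrt{\delta\kappa}}{12}\cdot\frac d{\sqrt{nm}}\Big\},$$
so (A.8) again holds when $c_A$ is small enough. Make $\lceil3e^t\rceil$ independent runs, and accept if any run accepts. A satisfiable formula is accepted with probability above $2/3$, and a $\gamma$-unsatisfiable one is never accepted. The total time is $O(2^{\delta q})$, contradicting Gap-ETH.

It remains to treat fitting when $d_m<120m/\kappa$ for infinitely many $m$. A fit with accuracy $r$ gives a confidence set $B(\widehat\theta,r)$ with radius $2r$ at every vertex. The proof of (A.7) uses only vertices, so $2r\ge c\min\{1,\sqrt{d_m/n_m}\}$. For these $m$ this contradicts the stated accuracy, once $c_A$ is small enough. ∎

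**Proof of Corollary 3.1.** Use the parameters of part 2 with $\beta=2$. Coverage alone makes the interval test accept satisfiable formulas with probability above $0.7$. If it accepted all sufficiently large $\gamma$-unsatisfiable formulas with probability at most $0.6$, repetition would give $\mathrm{NP}\subseteq\mathrm{BPP}$.

So there are arbitrarily large $\gamma$-unsatisfiable formulas for which, under $P_0$, the interval contains $1$ with probability above $0.6$. It contains the true value $0$ with probability at least $0.9$. It therefore contains $[0,1]$ with probability at least $1/2$.

For the same families, $\rho\ge cd^{-\eta}$, and Theorem 3.2(1) with $m=d$ has accuracy $Cd^{-1/2}$. The second claim follows from (A.9). ∎

### A.5 Polynomials

**Lemma A.4.** *Let $Q,\widetilde Q$ be increasing $C^2$ bijections of $[0,1]$ with slopes in $[1/3,3]$, and let $P,\widetilde P$ be their laws. Then*
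$$\mathrm{TV}(P,\widetilde P)\le C\big(\|Q'-\widetilde Q'\|_1+\|Q''\|_1\,\|Q-\widetilde Q\|_\infty\big).$$
*In particular, $\mathrm{TV}(P,\widetilde P)\le Cd\,\|Q-\widetilde Q\|_\infty$ when $Q,\widetilde Q\in\mathcal P_d$.*

*Proof.* The CDFs satisfy $\|F-\widetilde F\|_\infty\le h$, where $h=3\|Q-\widetilde Q\|_\infty$. The densities are $1/Q'(F)$ and $1/\widetilde Q'(\widetilde F)$. At a point $x$ they differ by at most
$$9\,|Q'-\widetilde Q'|(\widetilde F(x))+9\int_0^1\mathbf 1\{|u-F(x)|\le h\}\,|Q''(u)|\,du.$$
The integral of this over $x$ is at most $27\|Q'-\widetilde Q'\|_1+54h\|Q''\|_1$, which gives the first claim.

A polynomial of degree at most $d$ has at most $d$ monotone pieces. So on $\mathcal P_d$ we have $\|Q'-\widetilde Q'\|_1\le2d\|Q-\widetilde Q\|_\infty$ and $\|Q''\|_1\le3d$. ∎

**Proof of Theorem 3.3.**

*Part 1.* The set $\mathcal P_d$ lies in the unit ball of a $(d+1)$-dimensional space with the supremum norm. By Lemma A.4, it has a $1/n$-net in total variation of size $J\le(Cdn)^{d+1}$. The minimum distance estimate over an $h$-net of size $J$ has expected error at most $3h+C\sqrt{\log(2J)/n}$ (Yatracos, 1985; Devroye and Lugosi, 2001, Chapter 7). By Markov's inequality, a ball around this estimate has the stated radius.

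*Part 2.* By (A.3), two CDFs retained by the single band differ by at most $4\varepsilon+1/n$. Their quantile functions differ by at most three times as much, and Lemma A.4 applies. The computation is the same as in Theorem 3.2(1).

*A polynomial version of the cube.* Fix an integer $R>64/\eta$. Choose the profiles $g,w$ of Appendix A.2 to be $C^{R+1}$, with rational knots and coefficients. To obtain them, start from a trapezoid with corners at $1/16,3/16,13/16,15/16$ and a tent on $[1/8,7/8]$ with slopes $\pm1/2$. Then convolve both with a B-spline density of sufficiently high order, supported in $[-1/32,1/32]$.

For $M\le d^{\eta/8}$, take $L=\lceil d^{1-\eta/4}\rceil$ and $\mu=1/(4LM)$. For $n\le d^{2-\eta}$,
$$\rho=\frac14,\qquad64n\mu^2M^2\le4d^{-\eta/2},\qquad d\mu\ge\frac{d^{\eta/8}}8.$$

Write (A.4) as $b_0+\sum_iz_ib_i$. Replace each $b_i'$ by its $L^2[0,1]$ projection onto the polynomials of degree less than $d$, and integrate from zero. This preserves the values at $0$ and $1$, and it can be done exactly in polynomial time. Call the result $\widetilde Q_z$, with law $\widetilde P_z$. It is still affine in $z$.

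Jackson's theorem says that, for $d>R$, a function $f\in C^R[0,1]$ is uniformly within $C_Rd^{-R}\|f^{(R)}\|_\infty$ of a polynomial of degree less than $d$. The Legendre expansion shows that our projection has operator norm at most $\sum_{j<d}(2j+1)=d^2$ for the supremum norm. Since $\|b_i^{(R+1)}\|_\infty\le C_R\mu^{-R}$, each $b_i'$ changes by at most $C_Rd^2(d\mu)^{-R}$. This is at most $d^{-6}$ for large $d$.

Uniformly over $z\in[0,1]^M$, we now have $\|Q_z'-\widetilde Q_z'\|_\infty\le d^{-5}$ and $\|Q_z''\|_\infty\le C_Rd$. So $\widetilde Q_z\in\mathcal P_d$, and Lemma A.4 gives
$$\mathrm{TV}(P_z,\widetilde P_z)=O(d^{-4}),\qquad\mathrm{TV}(P_z^n,\widetilde P_z^n)=O(d^{-2}).\tag{A.10}$$

*Part 3.* Take $M=\lfloor d^{\eta/8}\rfloor$, and define the events $E_v$ as in Appendix A.3, for the members $\widetilde Q_v$. By (A.10) and Lemma A.2(2), $P_0^n(E_v)\ge1/5$ for large $d$. So some outcome belongs to $E_v$ for at least $2^M/5$ vertices.

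For large $d$ the number of convex pieces is at most $e^{M/16}$. One piece therefore contains more than $2^Me^{-M/8}$ of these vertices. It contains two at distance greater than $M/4$, and hence their midpoint. Lemma A.2(4) and (A.10) give
$$r\ge\frac\rho{96}-O(d^{-4})\ge\frac1{400}.$$

*Part 4.* Given $\varphi$, put $M=6q$ and $d=M^a$, for a fixed integer $a\ge8/\eta$. Run the reduction of Appendix A.4 on the polyhedral subfamily
$$\big\{\widetilde Q_{z(\theta)}:\ z(\theta)\in[0,1]^M\big\},$$
or on its slice $\theta_1=1$, still drawing the sample from $P_0$. For large $q$, Lemma A.2(2) gives the first inequality of (A.6) with $t=1/10$. By (A.10), every distance and every probability in the analysis changes by $o(1)$.

Let $\gamma$ be the constant from the PCP theorem. Since $\rho=1/4$, the accuracy $r=\gamma/10^4$ satisfies (A.8) with a margin that absorbs these errors. A polynomial-time algorithm with this accuracy, for either task, would therefore give $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
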